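# An Optimal On-Line Algorithm for Metrical Task Systems with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin, Linial, and Saks proved that one agent moving among $n$ states of a metric space has deterministic competitive ratio $2n-1$. Here the agent is replaced by $k$ identical indivisible agents, and a task charges each state an arbitrary nonnegative, nondecreasing function of the number of agents in it. Although there are $\binom{n+k-1}{k}$ configurations, the competitive ratio is shown to be *exactly $2n-1$, for every metric and every $k$*. No convexity is assumed.

The upper bound also holds for nonincreasing costs. It extends to a divisible resource with monotone costs, where the best published bound for general metrics was $O(n^2)$. For costs whose direction changes from task to task, the ratio is at most $2n-1$ if each state holds at most one agent, and at most $4n-1$ for any capacities if the costs are unimodal.

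Additional Key Words and Phrases: Competitive analysis, metric allocation, work functions

## 1. Introduction

Many systems must distribute a pool of workers or processors among several sites while demands change. The cost at a site depends on its load, and often not convexly: a site may be harmless up to some load and incur a fixed penalty beyond it. We show that the classical theorem on metrical task systems survives, with the same constant, in this setting.

Let $(S,d)$ be a metric space with $n\ge2$ *states* and diameter $\Delta$. There are $k\ge1$ agents. State $s$ has a *capacity* $b_s\in\{1,\dots,k\}$, with $\sum_s b_s\ge k$. The system is *uncapacitated* if every $b_s=k$. A *configuration* is an integer vector $x$ with $0\le x_s\le b_s$ and $\sum_s x_s=k$. We write $D(x,y)$ for the least total distance the agents must travel to turn $x$ into $y$, and $\mathbf e_s$ for the unit vector of state $s$.

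A *task* $T$ consists of nonnegative real functions $T_s$ on $\{0,\dots,b_s\}$. Processing it in configuration $x$ costs
$$T(x)=\sum_{s\in S}T_s(x_s).$$
The task is *nondecreasing*, *nonincreasing*, or *unimodal* (first nonincreasing, then nondecreasing) if every $T_s$ is. Given an initial configuration $x^0$, a schedule $x^1,\dots,x^m$ for $\mathbf T=T^1\cdots T^m$ costs
$$\sum_{i=1}^m D(x^{i-1},x^i)+\sum_{i=1}^m T^i(x^i).$$
The minimum cost is $c_0(\mathbf T)$. An on-line algorithm chooses $x^i$ from $T^1,\dots,T^i$, and all our algorithms are deterministic. An algorithm is *$w$-competitive* if its cost is at most $w\,c_0(\mathbf T)$ plus a constant independent of $\mathbf T$. The *competitive ratio* is the infimum of the attainable $w$.

For $k=1$ this is the model of Borodin, Linial, and Saks [2], whose main theorem gives the ratio $2n-1$. For general $k$, applying their theorem to the space of configurations gives $2\binom{n+k-1}{k}-1$. They asked how restrictions on the tasks can reduce such bounds. Our main result removes the dependence on $k$ altogether.

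**THEOREM 1.1.** *For every $n$-state metric space and every $k\ge1$, the uncapacitated system with nondecreasing tasks has competitive ratio exactly $2n-1$. The same is true for nonincreasing tasks if $k\ge n-1$.*

*Moreover, for any $k$ and any capacities, there is a $(2n-1)$-competitive algorithm whenever the costs at each state are monotone in a direction fixed in advance for that state.*

If the direction may change with time, we prove:

**THEOREM 1.2.** *For every $n$-state metric space and every $k$:*

(a) *For any capacities and unimodal tasks, there is an on-line algorithm of cost at most $(4n-1)c_0(\mathbf T)$.*

(b) *If all capacities are one, there is a $(2n-1)$-competitive algorithm for arbitrary tasks $\sum_sT_s(x_s)$.*

The closest earlier work is that of Bansal and Coester [1] on *metric allocation*. There a configuration is a real vector $x\ge0$ with $\sum_s x_s=1$, the distance $D$ is the transportation cost, and the $T_s$ are monotone functions on $[0,1]$. For nonconvex costs they prove a deterministic lower bound of $\Omega(n)$ on every metric. Their deterministic upper bounds are $O(n)$ on trees and $O(n^2)$ in general. Letting $k$ grow in Theorem 1.1 closes this gap.

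**THEOREM 1.3.** *On every $n$-state metric space, metric allocation has a deterministic $(2n-1)$-competitive algorithm for arbitrary nonincreasing costs $T_s:[0,1]\to[0,\infty)$. The same holds for nondecreasing costs.*

Many agents with *linear* costs were studied by Cosson and Massoulié [5]. In that case additional agents reduce the ratio, in contrast with Theorem 1.1.

Several of our tools come from the $k$-server problem. Paying for transitions with the increase of a work function is due to Chrobak and Larmore [3]. The exchange property and the tilted minima of Section 4 follow Koutsoupias and Papadimitriou [9]. Our sum of one such minimum per state is in the spirit of the bound $n-1$ for servers on $n$ points [6, 8]. Coester, Koutsoupias, and Zbysiński [4], building on valuated matroids [7], represented work functions by determinants and used a second determinant as a potential. Sections 3 and 6 adapt their method.

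There are two new ingredients. The first replaces a nonconvex task by convex charges that never overcharge any configuration. The second is a potential that combines a matrix with its orthogonal complement, and so pays for costs on occupied and on vacant states at once.

Section 2 proves the lower bound. Sections 3 and 4 develop the lower estimates of off-line cost used by the algorithm. Section 5 gives the algorithm and proves Theorems 1.1 and 1.2(a). Section 6 proves Theorem 1.2(b). Section 7 proves Theorem 1.3 and treats nonadditive tasks and asymmetric distances.

## 2. A Lower Bound

We use the following result [2, Lemma 2.1 and Theorem 2.2]: *on an $n$-state metric space, with tasks given by vectors $R\in[0,\infty)^S$, no deterministic algorithm for one agent is $w$-competitive with $w<2n-1$.*

**THEOREM 2.1.** *The uncapacitated system has competitive ratio at least $2n-1$ for nondecreasing tasks and, if $k\ge n-1$, for nonincreasing tasks.*

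PROOF. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second. Choose an integer vector $a$ such that $a^s=a+\sigma\mathbf e_s$ is a configuration for every $s$. For $\sigma=1$, take any $a\ge0$ with sum $k-1$. For $\sigma=-1$, take any $a\ge1$ with sum $k+1$.

Translate a one-agent task $R$ into the task with $T_s(j)=R(s)$ if $\sigma(j-a_s)>0$, and $T_s(j)=0$ otherwise. Then $T(a^s)=R(s)$ and $D(a^s,a^u)\le d(s,u)$. Hence translation increases the off-line optimum by at most a constant.

Given an algorithm $A$ for $k$ agents, steer one agent as follows. Suppose the agent is at $s$ and $A$ moves from $x'$ to $x$. If $\sigma(x_s-a_s)>0$, put $u=s$. Otherwise take an optimal transportation from $a^s$ to $x$ in which agents go directly from states of surplus to states of deficit. It moves an agent between $s$ and some $u$ with $\sigma(x_u-a_u)>0$, and this move turns $a^s$ into $a^u$. In either case send the single agent to $u$. Then $R(u)\le T(x)$ and
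$$d(s,u)+D(a^u,x)\le D(a^s,x)\le D(a^s,x')+D(x',x).$$
Summing over time, the single agent pays at most the cost of $A$ plus a constant. The cited bound applies. □

## 3. Estimates and Their Matrices

A *side* is a pair $q=(s,\sigma)$ with $s\in S$ and $\sigma=\pm1$. The *level* of a configuration on that side is
$$\lambda_q(x)=\begin{cases}x_s&\text{if }\sigma=1,\\ b_s-x_s&\text{if }\sigma=-1.\end{cases}$$
For a function $W$ on configurations, an integer $1\le\mu\le b_s$, and $p\ge0$, define
$$W'(x)=\min_y\bigl\{W(y)+p\,(\lambda_q(y)-\mu+1)^++D(y,x)\bigr\}.\tag{3.1}$$
An *estimate* is a function obtained from $W_0=D(x^0,\cdot)$ by finitely many such operations. Every estimate is nonnegative and satisfies $W(x)\le W(y)+D(y,x)$. Consequently (3.1) never decreases an estimate.

We now represent estimates by determinants, following [4]. Let $\mathbb K$ be the field of fractions of finite sums $\sum a_\alpha t^\alpha$ with real coefficients and real exponents. Let $\nu$ be the least exponent of such a sum, extended by $\nu(f/g)=\nu(f)-\nu(g)$ and $\nu(0)=\infty$. Then
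$$\nu(fg)=\nu(f)+\nu(g),\qquad \nu(f+g)\ge\min\{\nu(f),\nu(g)\}.$$

Give each state $s$ an ordered list of $b_s$ *slots*, and let $E$ be the set of all slots. The distance between two slots is that between their states. A $k$-subset $X\subseteq E$ determines a configuration $\bar X$, and $D(\bar Y,\bar X)$ is the least cost of a bijection from $Y$ to $X$. A $k\times E$ matrix $U$ over $\mathbb K$ *represents* $W$ if $\nu(\det U_X)=W(\bar X)$ for every $k$-set $X$ of columns.

**LEMMA 3.1.** *Let $U$ be a $k\times E$ matrix of rank $k$. There are nonzero reals $g_{ef}$ such that the $E\times E$ matrix $G_{ef}=g_{ef}t^{d(e,f)}$ satisfies, for every $X$,*
$$\nu(\det(UG)_X)=\min_Y\{\nu(\det U_Y)+D(\bar Y,\bar X)\}.$$

PROOF. By the Cauchy–Binet formula,
$$\det(UG)_X=\sum_Y\ \sum_{\beta}\pm\det U_Y\prod_{e\in Y}g_{e\beta(e)}\,t^{d(e,\beta(e))},$$
where $\beta$ runs over bijections from $Y$ to $X$. The least valuation of a term is the stated minimum. Different pairs $(Y,\beta)$ give different monomials in the $g_{ef}$, so the coefficient at that exponent is a nonzero real polynomial in them. Choose nonzero $g_{ef}$ at which none of these finitely many polynomials vanishes. □

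**LEMMA 3.2.** *Every estimate is represented by a matrix.*

PROOF. For $W_0$, take an identity matrix on a set of columns giving $x^0$, put zeros elsewhere, and apply Lemma 3.1.

Suppose $U$ represents $W$, and consider (3.1). Let $J$ consist of $b_s-\mu+1$ slots of $s$. If $\sigma=1$, multiply the columns in $J$ by $t^p$. This adds $p|J\cap Y|$ to $\nu(\det U_Y)$. If $\sigma=-1$, multiply those columns by $t^{-p}$ and the first row by $t^{p|J|}$. This adds $p|J\setminus Y|$. In both cases the least addition among sets $Y$ with $\bar Y=y$ is $p(\lambda_q(y)-\mu+1)^+$. Lemma 3.1 now gives a matrix representing $W'$. □

**LEMMA 3.3.** *Let $W$ be an estimate and let $x,z$ be configurations with $x_s>z_s$. There is a state $u$ with $x_u<z_u$ such that*
$$W(x-\mathbf e_s+\mathbf e_u)+W(z+\mathbf e_s-\mathbf e_u)\le W(x)+W(z).$$

PROOF. Let $U$ represent $W$. Let $X$ and $Z$ give $x$ and $z$ by using the first slots of each state, and take a slot $e\in X\setminus Z$ of $s$. The Grassmann–Plücker identity reads
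$$\det U_X\det U_Z=\sum_{f\in Z\setminus X}\pm\det U_{X-e+f}\det U_{Z+e-f}.$$
Some term on the right has valuation at most that of the left side. Take $u$ to be the state of its slot $f$. □

## 4. Charging at the Critical Level

Consider a task that costs $p$ whenever $\lambda_q\ge\mu$. The convex function in (3.1) appears to be a poor substitute, since it charges $2p,3p,\dots$ at higher levels. We shall see that for the right $\mu$, the minimization in (3.1) removes this excess.

For a side $q=(s,\sigma)$, let
$$\tau_q(x)=\sigma\sum_u d(s,u)\,x_u .$$
The triangle inequality gives $|\tau_q(x)-\tau_q(y)|\le D(x,y)$. For an estimate $W$, put $F_q=W+\tau_q$ and define
$$\begin{aligned}
M_q(W)&=\min_x F_q(x),\\
\mu_q(W)&=\min\{\lambda_q(x):F_q(x)=M_q(W)\},\\
\gamma_q(W)&=\min\{F_q(x):\lambda_q(x)<\mu_q(W)\}-M_q(W).
\end{aligned}$$
We call $\mu_q(W)$ the *critical level*. The *gap* $\gamma_q(W)$ is positive, and is infinite if no configuration has lower level.

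**LEMMA 4.1.** *If $\lambda_q(x)>\mu_q(W)$, then moving one agent produces a configuration $x'$ with*
$$\lambda_q(x')=\lambda_q(x)-1,\qquad W(x')+D(x,x')\le W(x).$$

PROOF. Let $z$ minimize $F_q$ and have the critical level. Apply Lemma 3.3 to $x,z$ if $\sigma=1$, and to $z,x$ if $\sigma=-1$. Since $\tau_q$ is linear, we obtain a state $u\ne s$ such that $x'=x+\sigma(\mathbf e_u-\mathbf e_s)$ and $z'=z-\sigma(\mathbf e_u-\mathbf e_s)$ satisfy
$$F_q(x')+F_q(z')\le F_q(x)+F_q(z).$$
As $F_q(z')\ge F_q(z)$, we have $F_q(x')\le F_q(x)$. Finally, $\tau_q(x')-\tau_q(x)=d(s,u)\ge D(x,x')$. □

Suppose $\mu_q(W)\ge1$, and let $p$ be a real number with $0<p\le\gamma_q(W)$. To *charge $p$ to side $q$* is to apply (3.1) with $\mu=\mu_q(W)$.

**LEMMA 4.2.** *If $W'$ results from charging $p$ to $q$, then:*

(i) *$W'(x)\le W(x)+p$ for all $x$, and $W'(x)=W(x)$ if $\lambda_q(x)<\mu_q(W)$.*

(ii) *$M_q(W')=M_q(W)+p$.*

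(iii) *If $p=\gamma_q(W)$, then $\mu_q(W')<\mu_q(W)$.*

PROOF. Write $\mu=\mu_q(W)$. If $\lambda_q(x)\le\mu$, statement (i) follows by taking $y=x$ in (3.1). Otherwise, repeated use of Lemma 4.1 gives a configuration $y$ of level $\mu$ with $W(y)+D(y,x)\le W(x)$. This $y$ proves (i).

Since $\min_x\{D(y,x)+\tau_q(x)\}=\tau_q(y)$, we have
$$M_q(W')=\min_y\{F_q(y)+p(\lambda_q(y)-\mu+1)^+\}.$$
Below level $\mu$, the expression in braces is at least $M_q(W)+\gamma_q(W)$. At or above level $\mu$, it is at least $M_q(W)+p$, with equality at a minimizer of $F_q$ of level $\mu$. This proves (ii).

If $p=\gamma_q(W)$, then by (i) and (ii) a configuration attaining the gap minimizes $W'+\tau_q$. Its level is less than $\mu$, which proves (iii). □

## 5. An Algorithm with Competitive Ratio $2n-1$

Let $Q$ be a nonempty set of sides, in a fixed order. A *$Q$-task* is a task of the form
$$T(x)=C+\sum_{q\in Q}T_q(\lambda_q(x)),$$
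where $C\ge0$ and each $T_q$ is nondecreasing with $T_q(0)=0$. The tasks of Theorem 1.1 are $Q$-tasks for a set containing one side of each state. Splitting each $T_s$ at a minimum shows that unimodal tasks are $Q$-tasks for the set of all $2n$ sides.

Algorithm $A_Q$ maintains a configuration $x$ and an estimate $W$, initially $x^0$ and $W_0$. When a task arrives, it sets a counter $\pi_q=0$ for each $q\in Q$. While some side has $T_q(\lambda_q(x))>\pi_q$, it takes the first such side and performs one of two steps:

1. *Move.* If $\lambda_q(x)>\mu_q(W)$, replace $x$ by the configuration $x'$ of Lemma 4.1.
2. *Charge.* Otherwise, charge
$$p=\min\{\gamma_q(W),\ T_q(\lambda_q(x))-\pi_q\}$$
to $q$, and add $p$ to $\pi_q$.

The charge is defined because $\mu_q(W)\ge\lambda_q(x)\ge1$. When the loop ends, the agents go to $x$ and process the task.

**THEOREM 5.1.** *On any sequence of $Q$-tasks, the processing cost of $A_Q$ is at most $|Q|\,c_0(\mathbf T)+K$, and its transition cost is at most $(|Q|-1)c_0(\mathbf T)+K$. Here $K=|Q|k\Delta$. If $Q$ contains all $2n$ sides, one may take $K=0$.*

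PROOF. Every schedule pays the constants $C$, so we may assume they are zero. Let $P$ be the sum of all charges, and let $\omega$ be the minimum of the final estimate. The proof rests on three lemmas.

**LEMMA 5.2.** *The loop terminates on every task.*

**LEMMA 5.3.** *$\omega\le c_0(\mathbf T)$.*

**LEMMA 5.4.** *The processing cost is at most $P$, and the transition cost is at most $P-\omega$.*

Assume these, and consider $\sum_{q\in Q}M_q(W)$. Initially it equals $\sum_{q\in Q}\tau_q(x^0)$. By Lemma 4.2(ii), a charge of $p$ raises one term by $p$, and it lowers none. If $y$ minimizes the final estimate, the final value of $M_q$ is at most $\omega+\tau_q(y)$. Hence
$$P\le |Q|\,\omega+\sum_{q\in Q}\bigl(\tau_q(y)-\tau_q(x^0)\bigr).\tag{5.1}$$
Each term of the last sum is at most $k\Delta$, and the terms for opposite sides of a state cancel. Thus $P\le|Q|\omega+K$, and the theorem follows from Lemmas 5.3 and 5.4. □

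PROOF OF LEMMA 5.2. During one task the charges total at most $\sum_q\max T_q$. A charge of $p$ raises $W(x)$ by at most $p$, while a move lowers it by at least $d_{\min}=\min_{s\ne u}d(s,u)$. Since $W\ge0$, there are finitely many moves.

After the last move, the sides are handled in order, and a side once satisfied stays satisfied. Each charge either satisfies the current side or, by Lemma 4.2(iii), lowers its critical level. So there are finitely many charges as well. □

PROOF OF LEMMA 5.3. Fix a task $T$, a configuration $y$, and a side $q$. By Lemma 4.2(i), a charge to $q$ can raise $W(y)$ only if
$$\lambda_q(y)\ge\mu_q(W)\ge\lambda_q(x).$$
Immediately after such a charge,
$$\pi_q\le T_q(\lambda_q(x))\le T_q(\lambda_q(y)).$$
Applying this to the last such charge shows that the charges to $q$ raise $W(y)$ by at most $T_q(\lambda_q(y))$ in total. Thus the whole task raises $W(y)$ by at most $T(y)$.

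Let $W_i$ be the estimate after task $i$. For any schedule $y^0=x^0,y^1,\dots,y^m$,
$$W_i(y^i)\le W_{i-1}(y^i)+T^i(y^i)\le W_{i-1}(y^{i-1})+D(y^{i-1},y^i)+T^i(y^i).$$
Since $W_0(x^0)=0$, the schedule costs at least $W_m(y^m)\ge\omega$. □

PROOF OF LEMMA 5.4. When the loop ends, $T(x)\le\sum_q\pi_q$, which gives the first claim.

For the second, follow the quantity $W(x)$. It starts at zero and ends at no less than $\omega$. The charges raise it by at most $P$ in total, and each move lowers it by at least the length of the move. The moves therefore have total length at most $P-\omega$. By the triangle inequality, this bounds the transition cost. □

Taking $|Q|=n$ and using Theorem 2.1 proves Theorem 1.1. Taking all $2n$ sides proves Theorem 1.2(a).

## 6. States of Capacity One

We now prove Theorem 1.2(b). Suppose every $b_s=1$, so that slots are states and configurations are $k$-subsets of $S$. We may assume $k<n$. Every function on $\{0,1\}$ is unimodal, so we run $A_Q$ with all $2n$ sides. By Lemmas 5.3 and 5.4, it suffices to improve (5.1) to
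$$P\le n\,\omega+k(n-k)\Delta.\tag{6.1}$$

Let $H$ be an $n\times S$ matrix over $\mathbb K$ with $\nu(\det H)=0$. Let $U$ consist of the first $k$ rows of $H$, and $V$ of the last $n-k$ rows of $(H^{-1})^{\mathsf T}$. Denote their columns by $u_e$ and $v_e$. Jacobi's identity for complementary minors gives
$$\nu(\det V_{S\setminus X})=\nu(\det U_X).\tag{6.2}$$
The vectors $u_e\otimes v_f$ have $k(n-k)$ coordinates. Define
$$\Phi(H)=\min_B\ \nu\Bigl(\det\bigl(t^{d(e,f)}\,u_e\otimes v_f\bigr)_{(e,f)\in B}\Bigr),$$
where $B$ runs over sets of $k(n-k)$ ordered pairs of states. Pairs $(e,e)$ are allowed.

For $q=(s,\sigma)$, obtain $H_{q,p}$ from $H$ as follows. If $\sigma=1$, multiply column $s$ by $t^p$ and the last row by $t^{-p}$. If $\sigma=-1$, multiply column $s$ by $t^{-p}$ and the first row by $t^p$. In both cases $\det H$ is unchanged, and $\nu(\det U_X)$ increases by $p\lambda_q(X)$.

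**LEMMA 6.1.** *If $U$ represents $W$, then $\Phi(H)\le nW(X)+k(n-k)\Delta$ for every $X$.*

**LEMMA 6.2.** *If $G_{ef}=g_{ef}t^{d(e,f)}$ with nonzero reals $g_{ef}$, then $\nu(\det G)=0$ and $\Phi(HG)\ge\Phi(H)$.*

**LEMMA 6.3.** *If $U$ represents an estimate $W$ with $\mu_q(W)=1$, and $0<p\le\gamma_q(W)$, then $\Phi(H_{q,p})\ge\Phi(H)+p$.*

To derive (6.1), begin with a permutation matrix whose first $k$ rows select $x^0$. Its potential is nonnegative. Multiply it by a matrix $G$ from Lemma 3.1, so that its first $k$ rows represent $W_0$.

Every charge has critical level one. When the algorithm charges $p$ to $q$, replace $H$ by $H_{q,p}G$, with a new $G$ from Lemma 3.1. The first $k$ rows then represent the new estimate, and Lemmas 6.2 and 6.3 show that $\Phi$ rises by at least $p$. So the final potential is at least $P$, and Lemma 6.1 gives (6.1).

PROOF OF LEMMA 6.1. Take $B=X\times(S\setminus X)$. Without the factors $t^{d(e,f)}$, the determinant is $\pm(\det U_X)^{n-k}(\det V_{S\setminus X})^k$. By (6.2), its valuation is $nW(X)$. The omitted factors add at most $k(n-k)\Delta$. □

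PROOF OF LEMMA 6.2. The diagonal term of $\det G$ has valuation zero, and all other terms have positive valuation. Hence $\nu(\det G)=0$. Each term of the cofactor defining $(G^{-1})_{ff'}$ contains a product of entries along a path between $f$ and $f'$. Therefore $\nu((G^{-1})_{ff'})\ge d(f,f')$.

The columns associated with $HG$ are
$$u'_e=\sum_{e'}G_{e'e}u_{e'},\qquad v'_f=\sum_{f'}(G^{-1})_{ff'}v_{f'}.$$
So $t^{d(e,f)}u'_e\otimes v'_f$ is a linear combination of the vectors $t^{d(e',f')}u_{e'}\otimes v_{f'}$, with coefficients of valuation at least
$$d(e',e)+d(e,f)+d(f,f')-d(e',f')\ge0.$$
By multilinearity, every determinant in the definition of $\Phi(HG)$ has valuation at least $\Phi(H)$. □

PROOF OF LEMMA 6.3. Consider a set $B$ with nonzero determinant, and put
$$I=\{e:(e,s)\in B\},\qquad O=\{f:(s,f)\in B\}.$$
Linear independence gives $|I|\le k$ and $|O|\le n-k$.

For $\sigma=1$, passing to $H_{q,p}$ multiplies $u_s$ by $t^p$, $v_s$ by $t^{-p}$, and one row of $V$ by $t^p$. For $\sigma=-1$, it multiplies $u_s$ by $t^{-p}$, $v_s$ by $t^p$, and one row of $U$ by $t^p$. The valuation belonging to $B$ therefore increases by $p\,\kappa(B)$, where
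$$\kappa(B)=\begin{cases}k-|I|+|O|&\text{if }\sigma=1,\\ n-k-|O|+|I|&\text{if }\sigma=-1.\end{cases}$$
This is a nonnegative integer. As a minimum of finitely many affine functions, $\Phi(H_{q,p})$ is continuous in $p$. We may thus assume $p<\gamma_q(W)$. Let $B$ attain $\Phi(H_{q,p})$. It suffices to exclude $\kappa(B)=0$.

Because $p$ is smaller than the gap,
$$\text{every minimizer of }F_q+p\lambda_q\text{ has level one.}\tag{6.3}$$
Let $\widetilde U,\widetilde V$ be the matrices associated with $H_{q,p}$.

Suppose $\sigma=1$ and $\kappa(B)=0$. Then $|I|=k$ and $O=\emptyset$. In particular $(s,s)\notin B$, so $s\notin I$. For any $k$-set $X$, replacing the pairs $I\times\{s\}$ by $X\times\{s\}$ multiplies the determinant, apart from its distance factors, by $\pm\det\widetilde U_X/\det\widetilde U_I$. Since $B$ is optimal, $X=I$ minimizes
$$\nu(\det\widetilde U_X)+\sum_{e\in X}d(e,s)=F_q(X)+p\lambda_q(X).$$
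But $\lambda_q(I)=0$, contradicting (6.3).

Suppose $\sigma=-1$ and $\kappa(B)=0$. Then $|O|=n-k$ and $I=\emptyset$, so $s\notin O$. Replace $\{s\}\times O$ by $\{s\}\times(S\setminus X)$. As before, $X=S\setminus O$ minimizes
$$\nu(\det\widetilde V_{S\setminus X})+\sum_{f\notin X}d(s,f)=F_q(X)+p\lambda_q(X)+\sum_{f\in S}d(s,f),$$
where we used (6.2). This minimizer contains $s$ and so has level zero, again contradicting (6.3). □

## 7. Divisible Resources and Other Extensions

PROOF OF THEOREM 1.3. First suppose that all the functions $T_s$ are lower semicontinuous. For each $k$, run the algorithm of Theorem 5.1 with $|Q|=n$ on the uncapacitated system with tasks
$$T^{(k)}_s(j)=k\min\{T_s(\xi):\xi\in[0,1],\ |\xi-j/k|\le1/k\}.$$
These are monotone in the same direction as $T_s$. For any allocation $y$, the vector $ky$ can be rounded to a configuration by changing each coordinate by at most one. Start the $k$th system at a rounding of $kx^0$.

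Rounding a fractional schedule of $m$ steps and cost $c$ gives a schedule of cost at most $kc+2mn\Delta$. Hence the cost of the $k$th on-line schedule, divided by $k$, is at most
$$(2n-1)(c+2mn\Delta/k)+2n\Delta.$$

Fix a nonprincipal ultrafilter on the positive integers. At time $i$, take the limit along it of the on-line configurations divided by $k$. The limit exists by compactness and depends only on the first $i$ tasks. Transportation cost is continuous. By lower semicontinuity, the processing cost at the limit is at most the limit of the normalized processing costs. The resulting algorithm therefore pays at most $(2n-1)c+2n\Delta$.

It remains to remove the semicontinuity assumption. For the $i$th task $T$, choose $0<\epsilon<1$ with $(n+2\Delta)\epsilon\le2^{-i}$, and round each $T_s$ up to a multiple of $\epsilon$. The nonempty sublevel sets of each rounded function form a finite nested family of intervals. In every product of such intervals that contains an allocation, fix one allocation $z$.

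Now pull each open endpoint inward by $\eta>0$ and close the interval there. Choose $\eta$ small enough to preserve the nesting, and smaller than $\epsilon$ times the distance from any coordinate of a chosen $z$ to an open endpoint of its interval. The new intervals are the sublevel sets of a lower semicontinuous task $\widetilde T\ge T$, monotone in the same direction.

Given an allocation $y$, take the smallest of the original products containing it, with its point $z$. Then $y'=(1-\epsilon)y+\epsilon z$ lies in the corresponding shrunken product. Hence
$$\widetilde T(y')\le T(y)+n\epsilon,\qquad D(y,y')\le\epsilon\Delta.$$
Replacing every task in this way increases the optimum by at most $\sum_i2^{-i}\le1$. Run the preceding algorithm on the new tasks. □

Returning to $k$ agents, we can weaken the assumption that a task is a sum over states. The next result covers, for example, any $\ell_p$ norm of the nondecreasing costs $T_s(x_s)$, including their maximum.

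**COROLLARY 7.1.** *In an uncapacitated system, allow each task to be the pointwise maximum of finitely many nondecreasing tasks. The competitive ratio is still $2n-1$.*

PROOF. The lower bound is Theorem 2.1. Fix $\epsilon>0$. Given such a task $T$, choose a positive integer $N\ge\max_xT(x)/(\epsilon d_{\min})$. Give $N$ successive tasks to a simulated copy of $A_Q$, where $Q$ consists of the sides $(s,1)$. Each is $1/N$ times a task attaining the maximum at the copy's current configuration. Their sum is at most $T$, so the off-line optimum does not increase.

Let $y^0,\dots,y^N$ be the successive configurations of the copy. Process $T$ in the cheapest of them, at cost at most $\sum_{j=1}^N T(y^{j-1})/N$. If $y^j=y^{j-1}$, the $j$th term is the copy's processing cost. Otherwise it is at most $\epsilon D(y^{j-1},y^j)$. Our transitions cost no more than the copy's, so the algorithm is $(1+\epsilon)(2n-1)$-competitive. □

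Finally, suppose $d$ is positive off the diagonal and satisfies the triangle inequality, but is not symmetric. Let $\psi(d)$ be the largest ratio between the length of a cycle and that of its reversal. For one agent, [2] gives the bound $(2n-1)\psi(d)$.

**COROLLARY 7.2.** *For such $d$, any $k$, any capacities, and nondecreasing tasks, the competitive ratio is at most $n+(n-1)\psi(d)$.*

PROOF. Run the algorithm of Theorem 5.1 in the metric
$$d'(s,u)=\frac{d(s,u)+d(u,s)}{1+\psi(d)}.$$
Every cycle $Z$ satisfies $d'(Z)\le d(Z)\le\psi(d)\,d'(Z)$. After at most $k$ further moves returning the agents to $x^0$, the moves of any schedule decompose into cycles. Up to additive constants, the optimum under $d'$ is therefore at most the optimum under $d$, and the true transition cost is at most $\psi(d)$ times its value under $d'$. Apply the two bounds of Theorem 5.1 separately. □

## 8. Conclusion

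The ratio $2n-1$ depends on the number of states at which costs are levied, not on the number of configurations. It holds for any number of agents and needs monotonicity but not convexity.

Theorem 1.2 is less complete than Theorem 1.1. For unimodal tasks in uncapacitated systems, we have only placed the ratio between $2n-1$ and $4n-1$. With capacities one, the bound $2n-1$ is tight for $k=1$ and $k=n-1$, where the system is that of [2]. We do not know whether it is tight for intermediate $k$. We have also not studied running time, and the limit used for Theorem 1.3 is nonconstructive. An explicit algorithm for a divisible resource with the same ratio would be of interest.
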